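# Convergence of Tikhonov Regularization with the Gradient Penalty for Planar Electrical Impedance Tomography with Analytic Inclusions

Claude

*Autonomous unpublished manuscript*

□ *We study least squares with the penalty $\alpha\|\nabla\sigma\|_{L^2}^2$ for electrical impedance tomography in a convex polygon, when the true conductivity is discontinuous and so has infinite penalty. We assume that it is piecewise constant, that its interfaces are finitely many disjoint analytic closed curves inside the domain, and that its values lie strictly between the bounds imposed in the minimization. The contrast is arbitrary, and the method uses neither the interfaces nor the values. We prove that the global minimizers of the finite element problems converge in $L^2$ at a rate $|\log\alpha|^{-\gamma}$, when the noise level, the mesh size and the number of currents are tied to $\alpha$ by power laws. The proof combines two estimates. The boundary data can be matched to precision $e^{-R}$ with Dirichlet energy $O(R\log^{20}R)$. Conversely, any admissible conductivity that reaches this precision with energy slightly more than $R$ is close to the true one.*

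**Keywords** Elliptic equations; Finite element discretization; Inverse problem; Oversmoothing penalty; Quasiconformal maps; Tikhonov regularization.

**2020 Mathematics Subject Classification** 65N21; 35R30; 65J20; 30C62.

## 1. INTRODUCTION

Electrical impedance tomography (EIT) forms an image of the conductivity of a body from currents and voltages at its surface. Typical targets, such as organs, bubbles or buried objects, are jumps of the conductivity. Nevertheless, one of the most common reconstruction methods penalizes the squared norm of the gradient, which is infinite at every such target.

The problem is formulated as follows. Let $\Omega\subset\mathbb R^2=\mathbb C$ have boundary $\Gamma$, fix $0<K_0<K_1$, and put
$$\mathcal M=\{\sigma\in L^\infty(\Omega):K_0\le\sigma\le K_1\}.$$
Given $\sigma\in\mathcal M$ and a current $\psi\in L^2(\Gamma)$ of zero mean, the potential $u\in H^1(\Omega)$ is determined by
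$$\int_\Omega\sigma\nabla u\cdot\nabla w=\int_\Gamma\psi w\quad\forall w\in H^1(\Omega),\qquad\int_\Gamma u=0.\tag{1}$$
We write $\Lambda_\sigma\psi=u|_\Gamma$. The inverse problem is to recover $\sigma^\dagger$ from approximate values of $\Lambda^\dagger=\Lambda_{\sigma^\dagger}$.

Carrillo and Gómez [6] minimize the least squares misfit on successively refined meshes, with exact data. They conclude by proposing a Tikhonov term built on the identity or the gradient, and they ask whether a mesh-dependent parameter $\alpha_h$ can regularize the continuous problem. We answer this question for the gradient, for a class of discontinuous conductivities and a growing number of currents.

For the gradient penalty, convergence is known when $\sigma^\dagger\in H^1$ [18]. Finite element convergence at fixed $\alpha$ is proved in [13, 19]. For discontinuous conductivities, the available theorems change the penalty to one that is finite at $\sigma^\dagger$, such as total variation [23, 24, 12].

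A penalty that is infinite at the solution is called *oversmoothing*. Such penalties were analyzed by Natterer [22] for linear problems, and by Hofmann, Mathé and Plato [16, 17] for nonlinear ones. These analyses require a finite degree of ill-posedness, which EIT does not have [21]. The planar stability theorems [8, 11] do not apply either, since they assume a modulus of continuity for both conductivities, and the minimizers have none a priori. The difficulty is real: oscillating conductivities can fit the data arbitrarily well while staying far from $\sigma^\dagger$ [24]. To our knowledge, no convergence theorem was available for this method at a discontinuous conductivity.

Our approach is to show that a correct fit costs less than a false one. Mollifying $\sigma^\dagger$ bounds the cost of precision $e^{-R}$ only by an exponential in $R$. We lower this bound to almost $R$, and we show that a false fit costs at least $R^{1+2\eta}$ for some $\eta>0$.

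Several tools come from elsewhere.

- We use the first order system of Brown and Uhlmann [5], and the special solutions of Astala and Päivärinta [4] with their equation in the spectral variable.
- Layered structures that cancel finitely many moments appear in [2]. Our cutoff is a variant of those of Ehrenpreis.
- Lemma 7 uses the factorization device of Deift and Zhou [9].
- Locating a point from a zero-free function of exponential growth is the idea of the Gleason–Kahane–Żelazko theorem [20].

Section 2 states the main theorem, and Section 3 reduces it to two estimates. Section 4 fixes notation. The first estimate is proved in Section 5, and the second in Sections 6 and 7. Section 8 describes the resulting algorithm, and Section 9 lists open questions.

### Additional Hypothesis

The domain $\Omega$ is a bounded convex polygon. We assume throughout:

**(H)** $\Sigma\subset\Omega$ is a finite union of pairwise disjoint, regular, real-analytic Jordan curves, possibly nested. The function $\sigma^\dagger$ is constant on each component of $\Omega\setminus\Sigma$, and $K_0<\sigma^\dagger<K_1$.

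We write $\|\cdot\|_p$ for $L^p$ norms, and $\|\Lambda\|$ for the operator norm on the mean-zero subspace of $L^2(\Gamma)$. Constants $c,C>0$ may change from line to line. They depend only on $\Omega,K_0,K_1,\sigma^\dagger$ and, in Sections 2 and 3, on the prior and the shape regularity of the meshes.

## 2. LEAST SQUARES FORMULATION AND DISCRETIZATION

Let $e_1,e_2,\dots$ be the real orthonormal trigonometric basis of the mean-zero functions on $\Gamma$, in arclength and ordered by frequency. We apply the currents $\psi_i=e_i/i$ and measure potentials $\varphi_i^\delta$ with
$$\sum_{i=1}^N\|\varphi_i^\delta-\Lambda^\dagger\psi_i\|_{L^2(\Gamma)}^2\le\delta^2.$$

Let $V_h$ be the continuous piecewise linear functions on a shape regular triangulation of diameter $h$. Solving (1) in $V_h$ defines $\Lambda_\sigma^h$. For a fixed prior $\sigma^*\in H^1(\Omega)$, the discrete problem is
$$\min_{\sigma\in\mathcal M\cap V_h}J(\sigma)=\frac12\sum_{i=1}^N\int_\Gamma|\Lambda^h_\sigma\psi_i-\varphi_i^\delta|^2\,dS+\frac\alpha2\|\nabla(\sigma-\sigma^*)\|_2^2.\tag{2}$$
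It has a solution by compactness. Put $\mathcal L_\alpha=|\log\alpha|\,(\log|\log\alpha|)^{21}$.

**Theorem 1.** *There is $\theta>0$, depending only on $\Omega,K_0,K_1$, with the following property. For every $\sigma^\dagger$ satisfying* (H) *there are $C,\gamma,\alpha_0>0$ such that, if*
$$0<\alpha\le\alpha_0,\qquad\delta^2\le\alpha,\qquad h^\theta\le\alpha,\qquad N\ge1/\alpha,\tag{3}$$
*then the minimum in* (2) *is at most $\alpha\mathcal L_\alpha$. Moreover, every $\sigma_h\in\mathcal M\cap V_h$ with $J(\sigma_h)\le\alpha\mathcal L_\alpha$ satisfies*
$$\|\sigma_h-\sigma^\dagger\|_2\le C|\log\alpha|^{-\gamma}.$$
*In particular, this bound holds for every global minimizer.*

Thus $\alpha_h=h^\theta$ regularizes the continuous problem, provided $\delta^2\le\alpha_h$ and $N\ge1/\alpha_h$.

By Gröger's theorem [15], there is $p\in(2,4)$ such that the solution of (1) satisfies
$$\|u\|_{W^{1,p}(\Omega)}\le C\|\psi\|_{L^2(\Gamma)}\qquad\forall\sigma\in\mathcal M.\tag{4}$$
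We take $\theta=1-2/p$.

**Lemma 2.** *For $\sigma\in\mathcal M\cap H^1$ and $\sigma'\in\mathcal M$,*
$$\|\Lambda_\sigma-\Lambda_{\sigma'}\|\le C\|\sigma-\sigma'\|_2^\theta,\qquad\|\Lambda_\sigma-\Lambda_\sigma^h\|\le Ch^\theta(1+\|\nabla\sigma\|_2).$$

*Proof.* The first bound follows from $\|\nabla(u-u')\|_2\le C\|\sigma-\sigma'\|_{2/\theta}\|\nabla u\|_p$. For the second, test (1) with $w/\sigma$, where $w$ is smooth:
$$\int_\Omega\nabla u\cdot\nabla w=\int_\Gamma\frac{\psi w}\sigma+\int_\Omega\frac w\sigma\nabla\sigma\cdot\nabla u.$$
By (4) and the embedding $H^{1-\theta}\subset L^{2/\theta}$, the right side is a functional on $H^{1-\theta}(\Omega)$ of norm at most $C(1+\|\nabla\sigma\|_2)\|\psi\|_{L^2(\Gamma)}$. The Neumann Laplacian is $H^2$-regular on convex domains [14]. By interpolation, $\|u\|_{H^{1+\theta}}$ obeys the same bound. Céa's lemma concludes. □

## 3. CONVERGENCE OF THE REGULARIZED SOLUTIONS

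Theorem 1 rests on the following two results.

**Theorem 3.** *Assume* (H). *For every large integer $M$ there is a Lipschitz function $\sigma_M\in\mathcal M$ with*
$$\|\Lambda_{\sigma_M}-\Lambda^\dagger\|\le Ce^{-cM},\qquad\|\nabla\sigma_M\|_2^2\le CM(\log M)^{20}.$$

**Theorem 4.** *Assume* (H). *There are $\eta,\gamma>0$ such that, for all $R\ge1$ and $\sigma\in\mathcal M\cap H^1$,*
$$\|\Lambda_\sigma-\Lambda^\dagger\|\le e^{-R},\quad\|\nabla\sigma\|_2\le R^{1/2+\eta}\quad\Longrightarrow\quad\|\sigma-\sigma^\dagger\|_2\le CR^{-\gamma}.$$

*Proof of Theorem 1.* Put $[T]^2=\sum_{i\le N}\|T\psi_i\|^2_{L^2(\Gamma)}$, so that $[T]\le C\|T\|$.

Choose $M\asymp|\log\alpha|$ so that the data error in Theorem 3 is at most $\alpha$. Let $\tilde\sigma\in V_h$ have as nodal values the averages of $\sigma_M$ over the nodal patches. Then $\tilde\sigma\in\mathcal M$, and by [7]
$$\|\nabla\tilde\sigma\|_2+h^{-1}\|\tilde\sigma-\sigma_M\|_2\le C\|\nabla\sigma_M\|_2.$$
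Lemma 2 and (3) give $\|\Lambda^h_{\tilde\sigma}-\Lambda^\dagger\|\le C\alpha\mathcal L_\alpha^{1/2}$. Hence $J(\tilde\sigma)\le C\alpha M(\log M)^{20}\le\alpha\mathcal L_\alpha$ for small $\alpha$.

Now let $J(\sigma_h)\le\alpha\mathcal L_\alpha$ and $T=\Lambda_{\sigma_h}-\Lambda^\dagger$. Then $\|\nabla\sigma_h\|_2^2\le C\mathcal L_\alpha$, and $[T]\le C(\alpha\mathcal L_\alpha)^{1/2}$ by Lemma 2. Since $T$ is uniformly bounded from $H^{-1/2}(\Gamma)$ to $L^2(\Gamma)$, splitting a current at the index $n\le N$ gives
$$\|T\|\le n[T]+Cn^{-1/2}.$$
With $n=\lceil\alpha^{-1/3}\rceil$ we obtain $\|T\|\le\alpha^{1/7}$ for small $\alpha$. Apply Theorem 4 with $R=|\log\alpha|/7$. □

## 4. FIRST ORDER FORM OF THE POTENTIAL EQUATION

A *$\sigma$-pair* consists of complex functions $u,v\in H^1_{\rm loc}$ with $v_x=-\sigma u_y$ and $v_y=\sigma u_x$. Every solution of $\operatorname{div}(\sigma\nabla u)=0$ in $\Omega$ belongs to one. For $s>0$ put
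$$A_s=\tfrac12(s^{1/2}u+is^{-1/2}v),\qquad B_s=\tfrac12(s^{1/2}u-is^{-1/2}v),\qquad\mu_s=\frac{s-\sigma}{s+\sigma}.$$
The identities $\bar\partial v=i\sigma\bar\partial u$ and $\partial v=-i\sigma\partial u$ give
$$\bar\partial A_s=\mu_s\bar\partial B_s,\qquad\partial B_s=\mu_s\partial A_s.\tag{5}$$
Consequently, for $\xi\in\mathbb C$, the function
$$\xi A_s+\overline{\xi B_s}=s^{1/2}\operatorname{Re}(\xi u)+is^{-1/2}\operatorname{Re}(\xi v)\tag{6}$$
solves $\bar\partial F=\mu_s\overline{\partial F}$ and is quasiregular. Also, $|A_s|^2-|B_s|^2=\operatorname{Im}(u\bar v)$ is independent of $s$.

We write $A,B$ when $s$ is the value of $\sigma$ at the point considered. For Lipschitz $\sigma=e^{2\varrho}$, the pairs correspond to the solutions of
$$\bar\partial A=(\bar\partial\varrho)B,\qquad\partial B=(\partial\varrho)A.\tag{7}$$

Each curve of $\Sigma$ is the image of $\{x=0\}$ under a conformal map $\Xi$ of a cylinder $\{|x|\le20l,\ y\in\mathbb R/2\pi\mathbb Z\}$. We take $l$ so small that these annuli are disjoint and lie in $\Omega$. The equation and the Dirichlet integral are conformally invariant.

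Let $\sigma^\dagger=s_\pm$ for $\pm x>0$, and write $s_+=e^{2\kappa}s_-$. For a $\sigma^\dagger$-pair, $A$ and $\bar B$ are holomorphic off $\Sigma$ and smooth up to each side. Their traces satisfy
$$\begin{pmatrix}A_+\\B_+\end{pmatrix}=H_\kappa\begin{pmatrix}A_-\\B_-\end{pmatrix},\qquad H_\kappa=\begin{pmatrix}\cosh\kappa&\sinh\kappa\\\sinh\kappa&\cosh\kappa\end{pmatrix}.\tag{8}$$

## 5. APPROXIMATION OF THE INTERFACES

We work near one curve, in the coordinates $(X,Y)=M(x,y)$. Where the conductivity is constant, (7) has the solutions
$$A=c_1e^{t(X+iY)},\qquad B=c_2e^{t(-X+iY)}.\tag{9}$$
The jump multiplies $(c_1,c_2)$ by $H_\kappa$. We shall reproduce this transfer matrix with a Lipschitz conductivity. The symbol $\approx$ means equality up to $O(e^{-cM})$, uniformly for real $|t|\le1/4$.

### 5.1. A Cutoff Kernel

Let $\mathcal X$ be the convolution algebra of real measures on $\mathbb R$ with norm $\int e^{|X|}d|\nu|$ and unit $\delta_0$. Put $\hat\nu(t)=\int e^{-2tX}d\nu$. Let $\mathcal Y$ be the space of real functions with finite norm $\|f\|_{\mathcal X}+\|e^{|X|}f\|_\infty$. Write $f^\flat=f\,1_{\{|X|<lM\}}$ and $\ell=(\log M)^2$.

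Let $\chi$ be the even function with Fourier transform $1-\tanh^{2M}(\omega/4)$. For $|\operatorname{Im}\omega|\le2$ we have $|\tanh(\omega/4)|\le1$, so this transform is bounded by $\min\{2,CMe^{-|\operatorname{Re}\omega|/2}\}$. Shifting the contour gives
$$|\chi(X)|+|\chi'(X)|\le C\ell e^{-2|X|}.$$
Moreover $\hat\chi(t)=1-(-1)^M\tan^{2M}(t/2)\approx1$. We shall use the following consequences.

- For every $\nu\in\mathcal X$, $\|\chi*\nu\|_{\mathcal Y}\le C\ell\|\nu\|_{\mathcal X}$.
- If $\nu$ has zero mass and is supported in $[-2r,2r]$ with $r\le1$, this bound improves by a factor $r$.
- On bounded subsets of $\mathcal X$, $\widehat{\chi*\nu}\approx\hat\nu$ and $\widehat{f^\flat}\approx\hat f$.

### 5.2. The Transition Layer

Suppose that $\varrho$ depends only on $X$, and put $q=\varrho'$. Letting the coefficients in (9) depend on $X$, the system (7) becomes
$$c_1'=qe^{-2tX}c_2,\qquad c_2'=qe^{2tX}c_1.$$
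Its transfer matrix has determinant one and has the form
$$T=\begin{pmatrix}\hat a(t)&\hat b(t)\\\hat b(-t)&\hat a(-t)\end{pmatrix}.$$
Here $a=\delta_0+\cdots$ and $b=q+\cdots$ are the even and odd order terms of the Picard series. The term of order $j$ is the image of $q(X_1)\cdots q(X_j)\,dX$, on $\{X_1>\dots>X_j\}$, under the map $X_1-X_2+\cdots$. Its norm in $\mathcal X$ is at most $\|q\|_{\mathcal X}^j/j!$.

Put $r=\ell^{-10}$ and $q_0=\frac\kappa{2r}1_{[-r,r]}$.

**Lemma 5.** *There is $q$, supported in $|X|\le lM$, with $\int q=\kappa$ and $\|q-q_0\|_{\mathcal Y}\le C\ell^{-9}$, such that*
$$T\approx DH_\kappa D,\qquad D=\operatorname{diag}(e^{\hat w/2},e^{-\hat w/2}),$$
*for some odd $w\in\mathcal X$ with $\|w\|_{\mathcal X}\le C\ell^{-8}$.*

*Proof.* The measures $a_0,b_0$ associated with $q_0$ are bounded and supported in $[-2r,2r]$. Their masses are $\cosh\kappa$ and $\sinh\kappa$.

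For $\|f\|_{\mathcal Y}\le\ell^{-2}$, put $f_\pm=f^\flat1_{\{\pm X>r\}}$ and $q=q_0+f_++f_-$. Multiplying the three transfer matrices gives
$$b=b_0+\check a_0*f_++a_0*f_-+b_2(f).$$
Here $\check a_0$ is the reflection of $a_0$, and $b_2$ collects the terms of degree at least two in $f$. Define
$$E(f)=b-(\sinh\kappa)\delta_0-(\cosh\kappa)f^\flat.$$
By Section 5.1, $\|\chi*E(0)\|_{\mathcal Y}\le C\ell r$. Since $\|f1_{[-r,r]}\|_{\mathcal X}\le2r\|f\|_{\mathcal Y}$, the Lipschitz constant of $\chi*E$ on our ball of $\mathcal Y$ is at most $C\ell(r+\ell^{-2})$. Therefore
$$f=-\chi*E(f)/\cosh\kappa$$
has a solution with $\|f\|_{\mathcal Y}\le C\ell^{-9}$. For this solution,
$$\hat b-\sinh\kappa\approx\hat\chi\hat E+(\cosh\kappa)\hat f=0.$$

At $t=0$ we have $\hat b=\sinh\int q$, so $\int q\approx\kappa$. Adding an exponentially small multiple of $1_{[0,1]}$ to $q$ makes this exact and preserves the estimates.

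Finally, put $a_1=\chi*(a/\cosh\kappa-\delta_0)$. Then $\|a_1\|_{\mathcal X}\le C\ell^{-8}$ and $\hat a\approx(1+\hat a_1)\cosh\kappa$. Since $\det T=1$,
$$(1+\hat a_1(t))(1+\hat a_1(-t))\approx1.$$
Hence the odd part $w$ of $\log(\delta_0+a_1)$, taken in the algebra $\mathcal X$, satisfies $\hat a\approx e^{\hat w}\cosh\kappa$. □

### 5.3. The Correcting Layer

We remove the factors $D$ with layers that oscillate along the interface.

**Lemma 6.** *Let $w$ be as in Lemma 5. There is a Lipschitz function $g$, supported in $[-1,2lM]$, with $\|g\|_\infty\le C\ell^{-2}$ and $\|g\|_{H^1}\le C$, such that*
$$\varrho=\mathrm{const}+2g(X)\cos Y$$
*has a diagonal transfer matrix $D'\approx D^{-1}$.*

*More precisely, for $|t|\le1/4$ and $\mathbf c\in\mathbb C^2$, the system* (7) *has a solution equal to $e^{itY}$ times a $2\pi$-periodic function of $Y$. To the left and right of the support it has the form* (9), *with coefficients $\mathbf c$ and $D'\mathbf c$ respectively, up to an error $O(|\mathbf c|e^{|tX|-\operatorname{dist}(X,\operatorname{supp}g)/2})$.*

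*Proof.* **Step 1: the transfer matrix.** Put $P_\pm=g'\pm g$ and assume that $\epsilon=\|P_+\|_1+\|P_-\|_1$ is small. We seek a solution
$$A=e^{t(X+iY)}\sum_{j\ \rm even}\phi_j(X)e^{ijY},\qquad B=e^{t(X+iY)}\sum_{j\ \rm odd}\phi_j(X)e^{ijY}.$$
Then (7) becomes
$$\begin{aligned}\phi_j'-j\phi_j&=P_-\phi_{j-1}+P_+\phi_{j+1}&&(j\text{ even}),\\\phi_j'+(j+2t)\phi_j&=P_+\phi_{j-1}+P_-\phi_{j+1}&&(j\text{ odd}).\end{aligned}$$
For $j=0$ we integrate from $\phi_0(-\infty)=1$. For $j\ne0$ we use the decaying Green function. For odd $j$ this is $\operatorname{sgn}(j)1_{\{jS>0\}}e^{-(j+2t)S}$, where $S$ is the displacement in $X$.

The Neumann series converges, and $\|\phi_j\|_\infty\le C\epsilon^{|j|}$. Outside the support, $\phi_0$ is constant on each side, and the other components decay at rate at least $1/2$.

In each term of the series, $t$ occurs only through $e^{-2tS}$, where $S$ is now the sum of the displacements made in odd modes. The remaining exponential factors are at most $e^{-|S|}$. Thus
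$$\phi_0(+\infty)=\hat m(t),\qquad m=\delta_0+m_2+m_4+\cdots,$$
where $m_j$ is a $j$-linear expression in $P_\pm$ with $\|m_j\|_{\mathcal X}\le\epsilon^j$.

The symmetry $(A,B)\mapsto(\bar B,\bar A)$, applied with the parameter $-t$, gives the second solution. Hence $D'=\operatorname{diag}(\hat m(t),\hat m(-t))$.

Let $u_1,u_2$ be the potentials of the first solution at the parameters $t$ and $-t$. The field $\sigma(u_1\nabla u_2-u_2\nabla u_1)$ is periodic in $Y$ and divergence free. Comparing its fluxes at $X=\pm\infty$ gives $\hat m(t)\hat m(-t)=1$. Therefore $\log m$ is an odd measure. By continuity, the series and this conclusion extend to all small $g\in W^{1,1}(\mathbb R)$.

The quadratic term comes from $\phi_{\pm1}$. The functions $P_+$ and $P_-$ have the same autocorrelation, because their Fourier transforms have equal moduli. With $P=P_+$, we therefore find $m_2=Q(P,P)$, where
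$$Q(P,\tilde P)=\frac12\iint P(X)\tilde P(X')\,o_{|X-X'|}\,dX\,dX',\qquad o_S=e^{-S}(\delta_S-\delta_{-S}).$$

**Step 2: the choice of $g$.** Any $P\in L^1$ determines $g=(e^{-X}1_{\{X>0\}})*P$, with $\|g\|_\infty\le\|P\|_1$ and $\|P_-\|_1\le3\|P\|_1$. For odd $f$ with $\|f\|_{\mathcal Y}\le\ell^{-2}$, take
$$P=\ell^{-2}(P_0+P_f),\qquad P_0=\ell^41_{[-\ell^{-4},0]},\qquad P_f=e^Xf\,1_{(0,lM)}.$$
Observe that $2Q(\delta_0,P_f)=f^\flat$ and $\|P_f\|_1\le\|f\|_{\mathcal Y}$. Put $E(f)=\ell^4\log m-f^\flat$. Then
$$E(f)=Q(P_0,P_0)+2Q(P_0-\delta_0,P_f)+Q(P_f,P_f)+E_4(f),$$
where the norm and the Lipschitz constant of $E_4$ are $O(\ell^{-4})$.

The map $S\mapsto\chi*o_S$ vanishes at $S=0$ and is $C\ell$-Lipschitz from $[0,\infty)$ into $\mathcal Y$. Hence $\|\chi*E(0)\|_{\mathcal Y}\le C\ell^{-3}$, and $\chi*E$ has Lipschitz constant at most $C\ell^{-1}$ on our ball. Also $\|\ell^4\chi*w\|_{\mathcal Y}\le C\ell^{-3}$. The contraction principle, in the space of odd functions, solves
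$$f=-\chi*\big(\tfrac12\ell^4w+E(f)\big).$$
Taking transforms gives $\log\hat m\approx-\hat w/2$.

We have $\|g\|_\infty\le C\ell^{-2}$ and $\|g\|_{H^1}=\|P\|_2\le C$. Beyond $X=lM$, the function $g$ decays like $e^{-(X-lM)}$. Cutting it off between $2lM-1$ and $2lM$ changes $P_\pm$ by $O(e^{-cM})$ in $L^1$, and so changes $m$ by $O(e^{-cM})$ in $\mathcal X$. □

### 5.4. Proof of Theorem 3

Return to the coordinates $(x,y)$. Place the layer of Lemma 5 in $|x|\le l$. Place a translate of the layer of Lemma 6 in each of the two regions $3l\le|x|\le6l$; translation does not change a diagonal transfer matrix. Do this at every curve, and keep $\sigma^\dagger$ elsewhere.

The resulting $\sigma_M$ is Lipschitz. Its values are within $o(1)$ of $[\min\sigma^\dagger,\max\sigma^\dagger]$, so $\sigma_M\in\mathcal M$ for large $M$ by (H). Since $Y$ ranges over an interval of length $2\pi M$,
$$\|\nabla\sigma_M\|_2^2\le CM\big(\|q\|_2^2+\|g\|_{H^1}^2\big)\le CM\ell^{10},$$
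where on the right we sum over the curves.

Let $u^\dagger$ solve (1) for $\sigma^\dagger$, with $\|\psi\|_{L^2(\Gamma)}=1$. On each side of a curve, expand its pair in the modes (9), with $t=n/M$, $n\in\mathbb Z$, and coefficients $\mathbf c_n^\pm$. Then $\mathbf c_n^+=H_\kappa\mathbf c_n^-$.

For $n>0$, boundedness on $x=\pm10l$ shows that the first component of $\mathbf c_n^+$ and the second component of $\mathbf c_n^-$ are $O(e^{-10ln})$. By (8), so are the other two. The case $n<0$ is symmetric. Thus
$$|\mathbf c_n^\pm|\le Ce^{-10l|n|},$$
and the modes with $|n|>M/4$ contribute $O(e^{-cM})$ on $|x|\le8l$.

Propagate each remaining mode through the three layers, starting from $\mathbf c_n^-$. The product of the transfer matrices is $\approx D^{-1}(DH_\kappa D)D^{-1}=H_\kappa$. Summing over $n$ gives one exact solution for each layer.

On the zones $l\le|x|\le2l$ and $7l\le|x|\le8l$, the conductivity is constant. There, consecutive solutions differ by $O(e^{-cM})$ in $C^1$, and so do the outer solutions and $u^\dagger$. A fixed partition of unity now gives a function that equals $u^\dagger$ outside the annuli and solves (1) for $\sigma_M$ with residual $O(e^{-cM})$ in $(H^1)'$. The energy estimate proves the theorem. □

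## 6. EXPONENTIALLY GROWING SOLUTIONS

Dividing all conductivities by a constant, we may assume that $\sigma^\dagger=1$ near $\Gamma$. We extend it by $1$ to $\mathbb C$.

### 6.1. Solutions for the True Conductivity

We use the following results of [4, Sections 4 and 5]. Let $\mu=(1-\sigma^\dagger)/(1+\sigma^\dagger)$. For each $k\in\mathbb C$, the equations $\bar\partial f_\pm=\pm\mu\overline{\partial f_\pm}$ have unique solutions
$$f_\pm(\zeta,k)=e^{ik\zeta}(1+O(1/\zeta)).$$
They are $C^1$ in $k$, locally uniformly in $\zeta$. They equal $1$ at $k=0$, and $\operatorname{Re}(f_+/f_-)>0$. The functions
$$u^\dagger=\operatorname{Re}f_++i\operatorname{Im}f_-,\qquad v^\dagger=\operatorname{Im}f_+-i\operatorname{Re}f_-$$
form a $\sigma^\dagger$-pair, and both solve
$$\partial_{\bar k}w=\tau(k)\bar w,\tag{10}$$
with a coefficient $\tau$ independent of $\zeta$.

The associated $A^\dagger,B^\dagger$ therefore satisfy
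$$|B^\dagger|<|A^\dagger|,\qquad\partial_{\bar k}A^\dagger=\tau\overline{B^\dagger},\qquad\partial_{\bar k}B^\dagger=\tau\overline{A^\dagger}.$$
Logarithms are always continued in $k$ from their principal values at $k=0$.

**Lemma 7.** *There is $\beta\in(0,1/4]$ such that, if $0<d\le1$ and $\operatorname{dist}(\zeta,\Sigma)\ge d$, then*
$$|\log A^\dagger(\zeta,k)-ik\zeta|\le C\log(2/d),\qquad|B^\dagger/A^\dagger|(\zeta,k)\le Cd^{-C}|k|^{-\beta}.$$

*Proof.* The function $L=\log A^\dagger-ik\zeta$ is holomorphic off $\Sigma$. Its value at infinity lies in $2\pi i\mathbb Z$ and is continuous in $k$, so it is zero. By (8), its jump is
$$j=\log\cosh\kappa+\log\big(1+(\tanh\kappa)B_-^\dagger/A_-^\dagger\big).$$
This jump is bounded uniformly in $k$, and $L$ is its Cauchy integral. The first estimate follows.

Put $a=e^L$ and $b=e^{-ik\zeta}\overline{B^\dagger}$. Both are holomorphic off $\Sigma$, and $b(\infty)=0$. We first show that, near each curve,
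$$a^*(y)=\sup_{0<|x|<l}|a(\Xi(x+iy))|\quad\text{satisfies}\quad\|a^*\|_2\le C.\tag{11}$$

In the variable $\xi=x+iy$, the Cauchy kernel differs from $\frac12\coth\frac{iy'-\xi}2$ by a bounded function. The real part of $\coth\frac{iy'-\xi}2$ is, up to sign, the Poisson kernel. Hence $|a|^2\le C|e^G|$, where
$$G(\xi)=\pm\frac i{2\pi}\int_0^{2\pi}\operatorname{Im}j(y')\coth\frac{iy'-\xi}2\,dy',\qquad|\operatorname{Im}G|\le\arcsin|\tanh\kappa|<\frac\pi2.$$
Thus $|e^G|\le C\operatorname{Re}e^G$. Since $G$ is imaginary at $x=\pm\infty$, the mean value property bounds $e^G$ in the Hardy space $H^1$ of each half cylinder. The Hardy–Littlewood maximal theorem [10] gives (11).

Now let $\hat k=k/|k|$, and put
$$\Theta(\xi)=-i\Big(\hat k\,\Xi(\xi)+\overline{\hat k\,\Xi(-\bar\xi)}\Big).$$
This function is holomorphic and is imaginary on $x=0$. So $t(y)=\Theta'(iy)$ is real, and $\operatorname{Re}\Theta(x+iy)=x\,t(y)+O(x^2)$. On the curve, (8) and its inverse give
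$$b_+-(\cosh\kappa)b_-=(\sinh\kappa)e^{|k|\Theta}\bar a_-,\qquad(\cosh\kappa)b_+-b_-=(\sinh\kappa)e^{|k|\Theta}\bar a_+.$$

Let $W$ be holomorphic off $\Sigma$, with $W(\infty)=1$ and
$$W_-=(\cosh\kappa)W_+\ \text{ where }t<0,\qquad W_+=(\cosh\kappa)W_-\ \text{ where }t>0.$$
We take for $W$ the exponential of the Cauchy integral of a real step function. The double layer kernel of $\Sigma$ has uniformly bounded integral, so $c\le|W|\le C$.

The function $Wb$ is the Cauchy integral of its jump. This jump equals $(\sinh\kappa)W_+e^{|k|\Theta}\bar a_-$ where $t<0$, and $(\sinh\kappa)W_-e^{|k|\Theta}\bar a_+$ where $t>0$. Using $\overline{a(\Xi(-\bar\xi))}$, the first expression continues holomorphically to $x>0$, and the second to $x<0$.

We may therefore move each arc between consecutive zeros of $t$ to the curve $x=-c\,d\,t(y)$. For small $c$, the new contour stays at distance $d/2$ from $\zeta$, and $\operatorname{Re}\Theta\le-cd\,t^2/2$ on it. By (11),
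$$|b(\zeta)|\le\frac Cd\sum_{\rm curves}\Big(\int_0^{2\pi}e^{-cd|k|t(y)^2}dy\Big)^{1/2}.$$

For every $\hat k$, the function $t(y)=-2\frac d{dy}\operatorname{Re}(\hat k\,\Xi(iy))$ is analytic and not identically zero. By compactness, $\sum_{i\le n}|t^{(i)}|\ge c$ for some fixed $n\ge1$. Thus $|\{|t|<\epsilon\}|\le C\epsilon^{1/n}$, uniformly in $\hat k$. This gives $|b(\zeta)|\le Cd^{-1}(d|k|)^{-\beta}$ with $\beta=1/(4n)$. Finally, $|a(\zeta)|^{-1}\le Cd^{-C}$ by the first estimate. □

We also need a quantitative form of the Teichmüller–Wittich–Belinskii theorem.

**Lemma 8.** *Let $\nu$ be compactly supported, with $\|\nu\|_\infty<1$ and $|\nu(k)|\le C_1|k|^{-\beta}$, where $C_1\ge1$. There is a quasiconformal map $\phi$ of $\mathbb C$ with dilatation $\nu$ and $\phi(0)=0$ such that*
$$|\phi(k)-k|\le C_\beta C_1^{1/\beta}(1+|k|)^{1-\beta/2}.$$

*Proof.* Choose $r_0=C_\beta C_1^{1/\beta}$ so large that $\nu_1=\nu1_{\{|k|>r_0\}}$, composed with the Beurling transform, has norm at most $1/2$ on $L^{4/\beta}$. We have $\|\nu_1\|_{4/\beta}\le Cr_0^{\beta/2}$. The normal solution $\phi_1$ for $\nu_1$ [1, Chapter V] then satisfies
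$$|\phi_1(k)-k|\le Cr_0^{\beta/2}|k|^{1-\beta/2}.$$
Write $\phi=\phi_2\circ\phi_1$, where $\phi_2$ is a translate of a principal solution whose dilatation is supported in a disc of radius $Cr_0$ about $0$. Since $\phi_2$ is univalent outside this disc, Koebe's estimates give $|\phi_2(k)-k|\le Cr_0$ everywhere, whatever the value of $\|\nu\|_\infty$. □

### 6.2. Solutions for the Reconstructed Conductivity

Let $\sigma\in\mathcal M$ satisfy $\|\Lambda_\sigma-\Lambda^\dagger\|\le e^{-R}$. It suffices to consider large $R$. Put
$$\eta=\beta/20,\qquad\lambda=R^{1/2+\eta},\qquad d=R^{-\gamma_0}.$$
We write $X\lesssim Y$ for $X\le Cd^{-C}Y$. Only finitely many such estimates occur, and we fix $\gamma_0>0$ so small that all their factors are below $R^{\eta/10}$.

For each $k$, let $(u,v)(\cdot,k)$ be the $\sigma$-pair in $\Omega$ such that $u$ has the same boundary current and boundary mean as $u^\dagger$, and $v=v^\dagger$ on $\Gamma$. This construction is linear and commutes with complex conjugation. Hence $u(z,\cdot)$ and $v(z,\cdot)$ solve (10) for every $z\in\bar\Omega$. At $k=0$ they equal $1$ and $-i$.

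By Lemma 7 and (4), the $W^{1,p}$ norms of $u$ and $v$ are at most $Ce^{C|k|}$. Fix $s_0\in(1/2,1-1/p)$. Interpolating with the $L^2(\Gamma)$ bound on the data gives
$$\|u-u^\dagger\|_{H^{s_0}(\Gamma)}\le Ce^{C|k|-cR}.\tag{12}$$

On $\Gamma$, Lemma 7 and continuity in $k$ give $|A^\dagger|-|B^\dagger|\ge ce^{-C|k|}$. Let $|k|\le c_0R$ with $c_0$ small, and let $\xi\ne0$. By (12), the function (6) for $(u,v)$, with $s=1$, has the same winding number on $\Gamma$ as the corresponding function for $(u^\dagger,v^\dagger)$. The latter has no zeros, so this number is zero. By the argument principle for quasiregular maps [3], the former has no zeros either. Continuity from $k=0$ now gives
$$\operatorname{Im}(u\bar v)>0\qquad\text{on }\bar\Omega\times\{|k|\le c_0R\}.\tag{13}$$

Define
$$F=\operatorname{Re}u+i\operatorname{Re}v,\qquad\Phi(z)=\frac{\log F(z,\lambda)}{i\lambda}.$$

**Proposition 9.** *If $\operatorname{dist}(\Phi(z),\Sigma)\ge d$ and $s=\sigma^\dagger(\Phi(z))$, then $|B_s/A_s|(z,\lambda)\lesssim R^{-\eta}$.*

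*Proof.* We fix $z$ and work in the $k$-plane.

**Step 1: an expansion.** Let $w$ be a real linear combination of $u(z,\cdot)$ and $v(z,\cdot)$, with $c\le|w(0)|\le C$. It has no zeros, by (13). Let $|\zeta|\le C$ and $\operatorname{dist}(\zeta,\Sigma)\ge d/2$. Define $\omega(k)\ne0$ by
$$w=\omega A^\dagger(\zeta,\cdot)+\bar\omega B^\dagger(\zeta,\cdot).$$
Equation (10) gives $A^\dagger\partial_{\bar k}\omega+B^\dagger\overline{\partial_k\omega}=0$. So $\log\omega$ is quasiregular, with dilatation at most $|B^\dagger/A^\dagger|$ in modulus. Lemmas 7 and 8 and Stoilow's factorization [3] give
$$\log\omega=g\circ\phi,\qquad g\text{ holomorphic},\qquad\phi(0)=0,\qquad|\phi(k)-k|\lesssim(1+|k|)^{1-\beta/2}.\tag{14}$$

For $|k|\ge R^{1/4}$, Lemma 7 shows that $|\log w-\log\omega-ik\zeta|\lesssim1$. By the maximum principle, $\operatorname{Re}g\le CR$ on $|k|\le c_0R/2$. The Borel–Carathéodory inequality gives
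$$|g'(0)|\le C,\qquad|g(k)-g(0)-g'(0)k|\le C|k|^2/R\quad(|k|\le c_0R/4).\tag{15}$$
With $\zeta'=\zeta-ig'(0)$, we obtain, for $R^{1/4}\le|k|\le c_0R/8$,
$$|\log w-ik\zeta'|\lesssim1+|\zeta'-\zeta|\,|k|^{1-\beta/2}+|k|^2/R.\tag{16}$$

**Step 2: a first location.** Fix $\zeta_0\in\Gamma$, and let $\zeta_1=\zeta_0'$ be the point obtained for $w=u$.

Apply (16) at $\zeta_0$ also to $u_t=u\cos t+v\sin t$. By (13), $\operatorname{Im}(\log u_t-\log u)$ is bounded. Comparing the two expansions in all directions on $|k|=R^{1/2}$, we find that the corresponding points $\zeta'$ differ by $\lesssim R^{-\beta/4}$. Hence
$$|\log u_t(\lambda)-i\lambda\zeta_1|\lesssim\lambda R^{-\beta/4},\qquad\text{uniformly in }t.$$
This controls both singular values of the real matrix $(\cos t,\sin t)\mapsto u_t(\lambda)$. Since $F$ is a row of this matrix, it controls $|F|$. Moreover,
$$\frac Fu=\frac{1+\overline{B_1}/A_1}{1+B_1/A_1},$$
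so the arguments of $F$ and $u$ differ by less than $\pi$. We conclude that $|\Phi(z)-\zeta_1|\lesssim R^{-\beta/4}$.

**Step 3: improving the location.** Keep $w=u$, and define $\zeta_{j+1}=\zeta_j'$ and $r_j=|\zeta_{j+1}-\zeta_j|$. Thus $r_0\le C$. Comparing consecutive instances of (16) at $k=R^{1/2}$ gives
$$r_j\lesssim R^{-1/2}+R^{-\beta/4}(r_j+r_{j-1}).$$
By induction, for $1\le j\le\lceil2/\beta\rceil$, the point $\zeta_j$ lies within $d/2$ of $\Phi(z)$, and $r_j\lesssim R^{-1/2}+R^{-j\beta/4}$. The last of these points, which we call $\zeta$, satisfies
$$\sigma^\dagger(\zeta)=s,\qquad|\zeta'-\zeta|\lesssim R^{-1/2}.$$

**Step 4: the Schwarz lemma.** At this point $\zeta$, let $\omega_1$ and $\omega_2$ correspond to $w=s^{1/2}u$ and $w=s^{-1/2}v$. Then $\omega_1(0)=1$ and $\omega_2(0)=-i$. Put $f_1=\log\omega_1$ and $f_2=\log(i\omega_2)$. Both vanish at $0$. By (13), $\omega_1$ and $\omega_2$ are linearly independent over $\mathbb R$, so
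$$|\operatorname{Im}(f_1-f_2)|<\pi/2.\tag{17}$$

Write $f_j=g_j\circ\phi_j$ as in (14), and let $\rho=R^{1/2+2\eta}$. Step 3 and (15) give $|g_1|\lesssim R^{4\eta}$ on $|k|\le6\rho$. By (14) and (17), $|\operatorname{Im}g_2|\lesssim R^{4\eta}$ on $|k|\le4\rho$. Therefore $|g_j'|\lesssim R^{4\eta}/\rho$ on $|k|\le2\rho$. Using (14) again,
$$|f_j-g_j|\lesssim R^{4\eta}\rho^{-\beta/2}\le R^{-\eta}\qquad(|k|\le\rho).$$

It follows that the holomorphic function $g_1-g_2$ has imaginary part bounded by $2$ on $|k|\le\rho$. It vanishes at $0$, so the Schwarz lemma gives $|g_1-g_2|(\lambda)\le C\lambda/\rho=CR^{-\eta}$. Hence $|f_1-f_2|(\lambda)\lesssim R^{-\eta}$.

Since also $|B^\dagger/A^\dagger|(\zeta,\lambda)\lesssim R^{-\eta}$, we obtain $|iv/(su)-1|\lesssim R^{-\eta}$ at $k=\lambda$. This is the assertion. □

## 7. RELATIONS BETWEEN THE TWO CONDUCTIVITIES

We now prove Theorem 4. Fix $k=\lambda$ and assume that $\|\nabla\sigma\|_2\le\lambda$.

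**Step 1: the energy of $\Phi$.** The map $\Phi$ is quasiregular, so $|\nabla\Phi|^2\le C\det D\Phi$.

By Lemma 7, $\log f_+(z,\lambda)-i\lambda z$ is holomorphic and bounded in a fixed neighborhood of $\Gamma$. The space $H^{s_0}(\Gamma)$ is an algebra of continuous functions, so (12) gives
$$\|\Phi-z\|_{H^{s_0}(\Gamma)}\le C/\lambda.\tag{18}$$
The integral of the Jacobian is a bounded quadratic form of the trace in $H^{1/2}(\Gamma)$. Thus
$$\int_\Omega\det D\Phi=|\Omega|+O(1/\lambda),\qquad\|\nabla\Phi\|_2\le C.$$
The same argument applies to the function (6) with $\xi=i$. Together the two bounds give, for every $s\in[K_0,K_1]$,
$$\|\nabla A_s/A_s\|_2+\|\nabla B_s/A_s\|_2\le C\lambda.\tag{19}$$

Let $U$ be the set of points of $\Omega$ at distance at least $2d$ from $\Sigma\cup\Gamma$, and put $Z=\Omega\setminus\Phi^{-1}(U)$. By (18) and degree theory, $\Phi(\Omega)\supset U$. Since $|\Omega\setminus U|\le Cd$, the area formula yields
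$$\int_Z|\nabla\Phi|^2\le C\int_Z\det D\Phi\le Cd.\tag{20}$$

**Step 2: an integration by parts.** For each value $s$ of $\sigma^\dagger$, choose a $(1/d)$-Lipschitz function $\chi_s$ with values in $[0,1]$. We require that it equal $1$ on $U\cap\{\sigma^\dagger=s\}$, and that it vanish outside $\Omega\cap\{\sigma^\dagger=s\}$ and within distance $d$ of $\Sigma\cup\Gamma$. Put $\vartheta_s=\chi_s\circ\Phi$. Then $\vartheta_s\in H_0^1(\Omega)$ and $\|\nabla\vartheta_s\|_2\le C/d$.

Write $\{f,g\}=\partial f\,\bar\partial g-\bar\partial f\,\partial g$, and omit the index $s$ for the moment. The system (5) gives
$$\begin{aligned}\mu\{A,\bar B\}-\{B,\bar B\}&=(1-\mu^2)|\bar\partial B|^2,\\\mu\{A,\bar B\}-\mu^2\{B,\bar B\}&=(1-\mu^2)\mu^2|\partial A|^2.\end{aligned}$$
Each bracket is a Jacobian, so for $\varphi\in H_0^1\cap L^\infty$ and $f\in H^1$,
$$\Big|\int\varphi\{f,\bar B\}\Big|\le C\int|B|\,|\nabla f|\,|\nabla\varphi|.$$
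Apply this with $\varphi=\vartheta^2\mu^j|A|^{-2}$ for $j=0,1,2$. Proposition 9 and (19) give
$$\int_\Omega\vartheta^2\,\frac{\mu^2|\partial A|^2+|\bar\partial B|^2}{|A|^2}\lesssim R^{-\eta}\lambda\big(\|\nabla\vartheta\|_2+\|\nabla\sigma\|_2+\lambda\big)\lesssim R^{-\eta}\lambda^2.\tag{21}$$

Let $F_s=A_s+\overline{B_s}=s^{1/2}\operatorname{Re}F+is^{-1/2}\operatorname{Im}F$. Since $\operatorname{Re}(F_s/F)>0$, we may define
$$\Phi_s=\Phi+\frac{\log(F_s/F)}{i\lambda}.$$
Then $|\Phi_s-\Phi|\le C/\lambda$ and $|\nabla\Phi_s|\le C|\nabla\Phi|$. By (6) and (21),
$$\|\vartheta_s\bar\partial\Phi_s\|_2=\|\vartheta_s\mu_s\partial\Phi_s\|_2\lesssim R^{-\eta/2}.\tag{22}$$
By the choice of $\gamma_0$, this bound is at most $d^{1/2}$.

**Step 3: conclusion.** Put
$$\Psi=\Phi+\sum_s\vartheta_s(\Phi_s-\Phi).$$
On $U_s=\Phi^{-1}(U\cap\{\sigma^\dagger=s\})$ we have $\nabla\Psi=\nabla\Phi_s$ almost everywhere. On $Z$ we have $|\nabla\Psi|\le C|\nabla\Phi|$, because $\lambda d\ge1$. Thus (20) and (22) give $\|\bar\partial\Psi\|_2\le Cd^{1/2}$.

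The map $\Psi-z$ has the same trace as $\Phi-z$. By (18), the integral of its Jacobian $|\partial\Psi-1|^2-|\bar\partial\Psi|^2$ is $O(\lambda^{-2})$. Hence
$$\|\Psi-z\|_{H^1(\Omega)}\le Cd^{1/2},\qquad\|\Phi-z\|_2\le Cd^{1/2}.$$
It follows that
$$|Z|\le2\int_Z|\partial\Psi|^2+2\|\partial\Psi-1\|_2^2\le Cd,$$
and that
$$\|\mu_s\|_{L^2(U_s)}\le\|\mu_s\partial\Phi_s\|_{L^2(U_s)}+\|\partial\Psi-1\|_2\le Cd^{1/2}.$$
These two bounds show that $\|\sigma-\sigma^\dagger\circ\Phi\|_2\le Cd^{1/2}$.

Finally, $\sigma^\dagger(\Phi(z))=\sigma^\dagger(z)$ unless $\operatorname{dist}(z,\Sigma)\le d^{1/3}$ or $|\Phi(z)-z|\ge d^{1/3}$. The set of these exceptional points has measure at most $Cd^{1/3}$. Therefore
$$\|\sigma-\sigma^\dagger\|_2\le Cd^{1/6}=CR^{-\gamma_0/6}.$$
This proves Theorem 4, and with it Theorem 1. □

## 8. ALGORITHM

Theorem 1 supplies an acceptance test for schemes with successive refinement, such as that of [6].

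1. Choose a small $\alpha\ge\delta^2$ and an initial conductivity.
2. Choose a mesh with $h^\theta\le\alpha$, and take $N\ge1/\alpha$ currents.
3. Minimize (2) until $J(\sigma_h)\le\alpha\mathcal L_\alpha$.
4. If $\alpha/2<\delta^2$, stop. Otherwise replace $\alpha$ by $\alpha/2$, and return to step 2 with $\sigma_h$ as the initial point.

**Remark 10.** The test in step 3 involves only computed quantities. Under (H) and for $\alpha\le\alpha_0$, the test can be met, and every iterate that meets it obeys the error bound of Theorem 1. We do not prove that a particular descent method meets it.

## 9. CONCLUSIONS AND FURTHER STUDY

Under (H), the gradient penalty recovers a discontinuous conductivity of any contrast at a logarithmic rate, although the penalty is infinite at the solution. The parameter rule (3) uses no information about the inclusions.

The exponent $\gamma$ that we obtain is small and depends on $\sigma^\dagger$, and we make no claim that it is optimal. Analyticity is used in Section 5 to separate variables, and in Lemma 7 to move contours. The strict inequalities in (H) leave room for the oscillations of the layers. It remains open whether convergence persists for interfaces with corners, for conductivities that touch the bounds, and in three dimensions.
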